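# Summarizing temporal networks: a short proof of hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Kostakis, Tatti and Gionis proposed to summarize a temporal network by cutting its timeline into $k$ segments and matching each segment to one of $h$ summary graphs. They proved that the problem is NP-hard, with separate arguments for $h=1$ and $h\ge 2$. We give one short reduction from Vertex Cover that works for every fixed $h\ge1$, whether segment lengths are unrestricted or bounded by any $R\ge 2$. The reduction has a single gadget, three time points long, whose cost follows from an identity for complementary sets. The same authors gave a quasi-linear $(1+\epsilon)$-approximation for the case where the summaries are given. We show that a standard range-update technique solves this case exactly, in $\mathcal O(kh(n+\ell)\log n)$ time for $n$ time points and $\ell$ time-stamped edges.

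**Keywords** Temporal networks · Segmentation · NP-hardness · Vertex cover · Dynamic programming

## 1 Introduction

A sports team returns to a few patterns of play many times during a season. If the interactions between its players are recorded as time-stamped edges, these patterns should appear as graphs that recur along the timeline. Kostakis et al. (2017) turned this idea into an optimization problem, Temp-Net-Summ: find $k$ time intervals and $h$ summary graphs so that the edges seen in each interval are close to one of the summaries.

Their central theoretical result is that the problem is NP-hard. The delicate case is $h=1$, since a best summary for a given segmentation is then easy to find, and so is a best segmentation for a given summary. Their proof for this case passes from 3SAT through an auxiliary satisfiability problem. It builds gadgets with five and seven time points, and verifies them by brute-force enumeration.

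Our approach is to let the summary encode a set of vertices in a graph, and to let the segmentation pick one endpoint of each edge. The score pays for each vertex in the set and for each pick outside it, so minimizing the score amounts to finding a minimum vertex cover.

This paper makes two contributions.

- We prove NP-completeness for every fixed $h\ge 1$, with no length bound or with any bound $R\ge2$. The proof needs no enumeration, and its only external ingredient is the NP-hardness of Vertex Cover.
- For given summaries, we replace the approximation algorithm of Kostakis et al. with an exact quasi-linear algorithm, whose correctness rests on one invariant.

Section 2 defines the problem and proves its hardness, and Sect. 3 compares the proof with earlier work. The algorithm is in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries and problem definition

### 2.1 Notation

All graphs in an instance share one vertex set, so we identify each with its edge set. A *temporal network* is a sequence $H=(E_1,\dots,E_n)$, where $E_t$ is the set of edges with time stamp $t$. We write $\ell=\sum_t|E_t|$. The *projection* of an interval $[a,b]$ is $E[a,b]=E_a\cup\dots\cup E_b$, and its *length* is $b-a+1$. We set $E[a,b]=\emptyset$ for $a>b$. A *$k$-segmentation* is a partition of the time points $1,\dots,n$ into $k$ non-empty intervals, called *segments*.

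The distance $d(A,C)=|A\setminus C|+|C\setminus A|$ is a metric on finite sets. We use two more of its properties, both immediate from the definition. First, adding an element $x\notin A$ gives

$$d(A\cup\{x\},C)-d(A,C)=\begin{cases}-1&\text{if }x\in C,\\ +1&\text{if }x\notin C.\end{cases}\tag{1}$$

Second, if $A,X\subseteq U$, then

$$d(A,X)+d(U\setminus A,X)=|U|,\tag{2}$$

because each element of $U$ is counted in exactly one of the two terms.

### 2.2 Problem definition

The *score* of a segmentation $S$ with summaries $\mathcal C=\{C_1,\dots,C_h\}$ is

$$p(H,S,\mathcal C)=\sum_{[a,b]\in S}\ \min_{C\in\mathcal C}d(E[a,b],C).$$

**Problem 1** (Temp-Net-Summ; Kostakis et al. 2017) The input is a temporal network $H$ and positive integers $k$, $h$, $R$. Minimize $p(H,S,\mathcal C)$ over all choices of $h$ summaries and all $k$-segmentations whose segments have length at most $R$.

Taking $R=n$ removes the length constraint. The decision version asks whether some solution has score at most a given integer $\sigma$.

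### 2.3 Hardness of the problem

**Proposition 1** *For every fixed $h\ge1$, the decision version of* Temp-Net-Summ *is NP-complete. This holds for $R=n$, and also for every fixed $R\ge2$, even if the edges of the network form a star.*

*Proof* Summaries need only contain edges that occur in $H$, and a score can be computed in polynomial time. Hence the problem is in NP.

We reduce from Vertex Cover, which is NP-complete (Karp 1972): given a simple graph $G=(U,F)$ and an integer $0\le c\le|U|$, decide whether some set of at most $c$ vertices meets every edge. Let $N=|U|$ and $q=|F|\ge1$, and set

$$\sigma=q(N-1)+c.$$

Take sets $B_1,\dots,B_h$ of size $\sigma+1$, disjoint from each other and from $U$. We regard the elements of $U\cup B_1\cup\dots\cup B_h$ as the edges of a star. The network begins with one *block* of three time points for each edge $uv\in F$, with the endpoints in either order:

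$$B_1\cup\{u\},\qquad \{u,v\},\qquad B_1\cup(U\setminus\{u\}).$$

After the $q$ blocks comes one time point equal to $B_1$. Finally, for each $j=2,\dots,h$, we append a *run* of $q+1$ time points equal to $B_j$.

Call a time point *marked* if it contains some $B_j$. Only the middle points of the blocks are unmarked. Let $k=n-q$, the number of marked points. The construction takes polynomial time. We show that $G$ has a vertex cover of size at most $c$ if and only if some solution has score at most $\sigma$.

*Step (i): the cost of a regular segmentation.* Call a segmentation *regular* if each segment contains exactly one marked point. Such a segmentation is obtained by attaching each middle point to its left or its right neighbor.

Restricted to $U$, the two marked points of a block are the complementary sets $\{u\}$ and $U\setminus\{u\}$. Attaching the middle point adds exactly one new element to one of them: $v$ on the left, or $u$ on the right. We call this element the *pick* of the block.

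Fix $X\subseteq U$. By (2) and (1), the two segments of a block, restricted to $U$, have total distance $N-1$ from $X$ if the pick is in $X$, and $N+1$ otherwise. The segment following the blocks contains no element of $U$, so it contributes $|X|$. Thus, if $z$ blocks have their pick outside $X$, the first $2q+1$ segments $[a_i,b_i]$ satisfy

$$\sum_{i=1}^{2q+1}d(E[a_i,b_i]\cap U,\,X)=q(N-1)+|X|+2z.\tag{3}$$

*Step (ii): a cover gives a solution.* Let $X$ be a vertex cover with $|X|\le c$. Let every block pick an endpoint in $X$, and use the summaries $B_1\cup X,B_2,\dots,B_h$. No cost arises outside $U$, and the runs cost nothing. By (3) with $z=0$, the score is at most $\sigma$. All segments have length at most 2, so the solution is feasible.

*Step (iii): a solution gives a cover.* Take a solution of score at most $\sigma$, and assign each segment to a nearest summary. A projection contains either all of $B_j$ or none of it. Let the *type* of a segment be the set of indices $j$ for which its projection contains $B_j$. Projections of different types are at distance more than $\sigma$. By the triangle inequality, segments of different types cannot share a summary.

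Each of the types $\{1\},\dots,\{h\}$ occurs. Indeed, there are $n+1$ possible segment borders, counting the two ends of the timeline, and only $n-k=q$ are unused. Any $q+1$ consecutive time points span $q+2$ possible borders, so they contain a whole segment. Hence the first segment lies within the blocks and has type $\{1\}$, and the run of $B_j$ contains a segment of type $\{j\}$.

These $h$ types exhaust the $h$ summaries. Consequently, each of them uses exactly one summary, and no other type occurs. In particular, no type is empty, so each of the $k$ segments contains one of the $k$ marked points. The segmentation is therefore regular.

Its first $2q+1$ segments have type $\{1\}$, so they share a summary $C$. Let $X=C\cap U$. Restricting sets to $U$ cannot increase their distance, so (3) gives $|X|+2z\le c$. Adding to $X$ the at most $z$ picks outside it yields a vertex cover of size at most $c$. □

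The remaining length bound, $R=1$, forces $k=n$ and leaves no segmentation to choose. For $h=1$ that case is solved by a majority vote on each edge, so the condition $R\ge2$ cannot be dropped unless P = NP.

## 3 Related work

**Hardness of temporal-network summarization** The closest work is that of Kostakis et al. (2017), whose hardness statements (their Propositions 1, 2 and 11) follow from Proposition 1. We know of no other proof for $h=1$. We keep two devices from their appendix: encoding elements as edges of a star, and forcing the segment borders with a large set of auxiliary edges. They also cancel the effect of the variables not involved in a gadget, by adding a modified copy of that gadget.

The new ingredient is the three-point block. Its outer points are complementary, so it performs this cancellation by itself. Since a summary already is a vertex set, no gadget is needed to keep variables and their negations consistent. Equation (3) thus replaces the auxiliary satisfiability problem, both families of gadgets and both enumerations.

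For $h\ge2$, Kostakis et al. set $k=n$ and invoke the hardness of Hypercube Segmentation. That result was stated by Kleinberg et al. (1998), and Feige (2014) supplied a proof for two centers using Max-Cut and Hadamard codes. We neither use nor reprove it.

**Segmentation algorithms** The dynamic program for segmentation goes back to Bellman (1961), and segmentation with recurring centroids to Gionis and Mannila (2003). Arachchi and Tatti (2024) give hardness results and a fast dynamic program for recurring segments in temporal networks, under a different, likelihood-based score.

For given summaries, Kostakis et al. separate missing edges from surplus edges. They put a geometrically rounded budget on the latter and optimize the former by monotone divide and conquer. We instead use a technique known from programming contests. It is the standard solution to *The Bakery* (Codeforces 2017), which asks to cut an array into $k$ parts maximizing the total number of distinct values in the parts. Its use of previous occurrences is also familiar from colored range counting (Gupta et al. 1995). Our only addition is the observation that, by (1), the technique applies to this score with signed updates.

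## 4 A fast exact dynamic program

Assume now that the summaries are given. We take the edges to be numbered consecutively and their occurrences to be sorted by time. Each summary is stored with its size and a membership table. We assume $n\ge 2$, and $k\le n\le kR$ so that a feasible segmentation exists.

Let $o(i,s)$ be the least score of a segmentation of $[1,i]$ into $s$ segments of length at most $R$. We set $o(0,0)=0$, and $o(i,s)=\infty$ if there is no such segmentation. Choosing the last segment and its summary gives, for $i,s\ge1$,

$$o(i,s)=\min_{C\in\mathcal C}\ \min_{\max(1,\,i-R+1)\le j\le i}\ \bigl\{o(j-1,s-1)+d(E[j,i],C)\bigr\}.\tag{4}$$

We keep the terms in braces in an array indexed by $j$, and update the array as $i$ grows. The following standard data structure makes this fast.

**Lemma 1** *After $\mathcal O(n)$ preprocessing, an array of $n$ values in $\mathbb Z\cup\{\infty\}$ supports two operations in $\mathcal O(\log n)$ time each: adding an integer to all entries of an interval, and finding a minimum entry of an interval together with its position.*

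*Proof* See the Appendix. □

For $e\in E_i$, let $\mathit{prev}(e,i)$ be the last time before $i$ at which $e$ occurs, or $0$ if there is none. One pass over the network computes all these values.

**Algorithm 1:** optimal segmentation for given summaries

```
o(i, s) ← ∞ for all i, s;  o(0, 0) ← 0
foreach s = 1, ..., k do
    foreach summary C do
        A[j] ← o(j − 1, s − 1) + |C| for j = 1, ..., n
        foreach i = 1, ..., n do
            foreach e ∈ E_i do
                add (−1 if e ∈ C, else +1) to A[prev(e, i) + 1 .. i]
            o(i, s) ← min(o(i, s), min A[max(1, i − R + 1) .. i])
return the segmentation attaining o(n, k)
```

**Proposition 2** *Given $h$ summaries, Algorithm 1 finds a minimum-score $k$-segmentation with segments of length at most $R$ in $\mathcal O(kh(n+\ell)\log n)$ time.*

*Proof* Fix $s$ and $C$. We claim that once $E_i$ has been processed,

$$A[j]=o(j-1,s-1)+d(E[j,i],C)\qquad\text{for all }j.$$

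This holds for $i=0$, since $d(\emptyset,C)=|C|$. An edge $e\in E_i$ belongs to $E[j,i]\setminus E[j,i-1]$ exactly when $\mathit{prev}(e,i)<j\le i$. By (1), the updates therefore preserve the claim.

Hence the algorithm evaluates (4), and storing the minimizing positions lets us trace back an optimal segmentation. For each of the $kh$ pairs $(s,C)$ it builds one array, performs $\ell$ additions and asks for $n$ minima. Lemma 1 gives the running time. □

Proposition 9 of Kostakis et al. (2017), stated without a length constraint, gives a $(1+\epsilon)$-approximation in $\mathcal O(k^3h\epsilon^{-2}\ell\log n\log^2(\ell k))$ time. For $0<\epsilon\le1$ and $n=\mathcal O(\ell)$, Proposition 2 gives an exact solution within that bound.

In their setting the condition on $n$ can be removed by first shortening every longer stretch of empty time points to length $k$. Any $k$-segmentation keeps two adjacent points of such a longer stretch in one segment, so the shortening does not change which sequences of projections are attainable. It leaves $\mathcal O(k\ell)$ time points, and Algorithm 1 then takes $\mathcal O(k^2h\ell\log n)$ time.

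## 5 Concluding remarks

We proved that Temp-Net-Summ is NP-complete for every fixed number of summaries, with no length bound or with any bound $R\ge2$. We also showed that the problem can be solved exactly in quasi-linear time once the summaries are given. Both arguments rest on the fact that a new edge in a projection changes its distance to a summary by exactly one. Algorithm 1 can serve as the segmentation step in the iterative heuristic of Kostakis et al., although we have not evaluated it experimentally.

## Appendix: Proof of Lemma 1

The structure is the usual segment tree. Build a balanced binary tree whose leaves are the array positions. Each node $x$ holds an offset $a(x)$, and an array entry is the sum of the offsets on the path from the root to its leaf. Initially the leaves hold the entries and all other offsets are zero.

Each node also holds a value $\mu(x)$, with $\mu(x)=a(x)$ at a leaf and

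$$\mu(x)=a(x)+\min\{\mu(y)\mid y\text{ is a child of }x\}$$

otherwise, together with a leaf attaining this minimum. These values are computed bottom-up in $\mathcal O(n)$ time.

Descending towards the two ends of an interval splits it into $\mathcal O(\log n)$ subtrees, whose roots have $\mathcal O(\log n)$ ancestors in total. To add an integer to the interval, add it to the offsets of these roots, then recompute $\mu$ and the attaining leaf at the roots and their ancestors. To find a minimum, take the least value, over these roots $x$, of $\mu(x)$ plus the offsets of the proper ancestors of $x$. The latter sums are accumulated during the descent, so both operations take $\mathcal O(\log n)$ time. □
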